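\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\bbV{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Cpl}{Cpl}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Sharp identification of cumulative cross-world weighted effects under positivity violations}}
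\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cumulative cross-world weighted effects compare two longitudinal treatment regimes while down-weighting subjects who would be unlikely to follow one or the other. McClean and D\'iaz (2025) introduced these effects and stated that a weighted g-formula identifies them without positivity. We show that the formula is incorrect, and that no other formula can replace it: two models with the same observed distribution can have effects of opposite sign. We then find the exact identified set, for any number of timepoints and with no positivity or common support assumption. It is an interval whose endpoints solve quadratic optimal transport problems in the plane, whatever the dimension of the covariates. An explicit condition on two $2\times2$ covariance matrices is necessary and sufficient for the interval to be a point, and we give the correct formula in that case. We also treat structural models with independent errors, and weights that do not vanish where positivity fails. Finally, we construct doubly robust-style confidence bounds that involve no covariate density ratios. When the history shared by the two regimes is discrete, we show that the minimax rate for estimating the endpoints is $n^{-1/2}$ plus the error in the propensity scores.
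\end{abstract}

\section{Introduction}

Comparing two treatment regimes over several timepoints ordinarily requires positivity: whatever history a subject accumulates under a regime, it must remain possible to continue with that regime. With one timepoint, an analyst who doubts this can change the target population by trimming or overlap weighting \citep{crump,li}. With several timepoints, the histories at which positivity fails are themselves consequences of earlier treatment. The subjects one would discard under the first regime need not be those one would discard under the second.

One response is to modify the regimes so that they avoid violations, as flip interventions do \citep{flip}. The resulting contrast no longer isolates the difference between the two potential outcomes of interest. \citet{md} proposed to keep that difference and to weight it by the propensity scores a subject would have under both regimes. Their main result (Theorem~1 there) states that, under strong sequential randomization, this effect equals a difference of two weighted g-formulas. Their estimation theory targets that functional. We know of no later work that revisits the identification result.

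Quantities involving two counterfactual worlds are often only partially identified. \citet{zr} and \citet{lee} bound effects among subjects who would be selected under both arms of a single treatment, a problem with binary cross-world weights. \citet{ober}, \citet{ji} and \citet{lin} use optimal transport to bound general functionals of two potential outcomes with identified marginal laws. In longitudinal problems, \citet{haugh} bound counterfactual probabilities in latent state models, and \citet{shahn} bounds the value of oracle strategies under positivity. We take the coupling viewpoint from this literature. Here, however, the laws of the counterfactual paths are not identified, the couplings must be compatible with a sequential structural model, and the weights depend on unknown propensity scores.

\subsection{Our contributions}

We study the cumulative cross-world weighted effect of \citet{md},
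\begin{equation}\label{eq:psi}
\psi=\bbE\Big[\{Y(\ol a_T)-Y(\ol a_T')\}\prod_{t=1}^T w_t(p_t)\,w_t'(p_t')\Big],
\end{equation}
where $p_t=\bbP\{A_t(\ol a_{t-1})=a_t\mid \ol X_t(\ol a_{t-1})\}$ is the natural propensity score under $\ol a_T$, $p_t'$ is its analog under $\ol a_T'$, and $w_t,w_t'$ are known weight functions.

We first show that the weighted g-formula does not equal $\psi$, even under strict positivity, full common support and independent errors. Our main result, Theorem~\ref{thm:main}, replaces it with the exact set of values that $\psi$ can take under the same causal assumptions. The key observation is that the integrand in \eqref{eq:psi} is the determinant of two vectors in $\bbR^2$, one from each world. An optimization over longitudinal structural models therefore reduces to a Wasserstein distance between two planar laws, one of them rotated by a right angle. Theorem~\ref{thm:point} bounds the width of the identified set on both sides and says exactly when it is a point.

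We then vary the assumptions. Under independent errors, Theorem~\ref{thm:ie} gives an exact criterion for point identification, and sharp endpoints when the covariates are continuous. Proposition~\ref{prop:general} gives sharp endpoints for bounded outcomes when the weights need not vanish at zero.

Finally, Theorem~\ref{thm:ci} gives confidence bounds for the identified set under products of $L_2$ nuisance errors. The estimator of \citet{md} requires partial common support, and moment and $L_4$ conditions on covariate density ratios. None of these is needed here. Theorem~\ref{thm:minimax} gives matching upper and lower bounds for estimating the endpoints when the shared history is discrete.

\subsection{Structure of the paper}

Section~\ref{sec:setup} describes the data and the causal model. Section~\ref{sec:effect} gives the counterexamples. Section~\ref{sec:id} contains the identification results, Section~\ref{sec:est} the estimation results, and Section~\ref{sec:disc} a discussion. Proofs are in the appendix.

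\subsection{Mathematical notation}

We write $\|\cdot\|$ for the $L_2(\bbP)$ norm, $|\cdot|$ for the Euclidean norm, $\bbP_n$ for the sample average, $\bbV$ for variance, and $\rightsquigarrow$ for weak convergence. Constants hidden in $\lesssim$ depend only on $T$ and the weight functions. The set of couplings of $\nu$ and $\nu'$ is $\Cpl(\nu,\nu')$, the $p$-Wasserstein distance is $\mathcal W_p$, and $h_\#\nu$ is the image of $\nu$ under $h$. On $\bbR^2$ let $J(v_1,v_2)=(v_2,-v_1)$, so that
\[
\det(v,v')=v_1v_2'-v_2v_1'=\langle v,Jv'\rangle .
\]
A prime always marks the second regime and never a derivative.

\section{Setup for longitudinal data}\label{sec:setup}

The data are iid copies of $Z=(X_1,A_1,\dots,X_T,A_T,Y)\sim\bbP$, with $X_t\in\bbR^d$, $A_t\in\{0,1\}$ and $Y\in\bbR$. We write $X_{T+1}=Y$. Overlines denote histories, underlines denote futures, and $H_t=(\ol X_t,\ol A_{t-1})$. A nonparametric structural equation model (NPSEM; \citealp{pearl}) consists of exogenous variables and measurable functions with
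\[
X_t=f_{X,t}(A_{t-1},H_{t-1},U_{X,t})\quad(t\le T+1),\qquad A_t=f_{A,t}(H_t,U_{A,t})\quad(t\le T).
\]
Fix two distinct regimes $\ol a_T$ and $\ol a_T'$. Substituting $\ol a_T$ for the treatments on the right-hand sides gives the natural treatments $A_t(\ol a_{t-1})$ and the counterfactual path
\[
\xi=(\xi_1,\dots,\xi_{T+1}),\qquad \xi_t=X_t(\ol a_{t-1}),\qquad \xi_{T+1}=Y(\ol a_T).
\]
Define $\xi'$ likewise. Let $\tau$ be the first time at which $a_\tau\neq a_\tau'$, so that $\ol\xi_\tau=\ol\xi{}'_\tau$.

\subsection{Causal assumptions}

We use the exchangeability condition of \citet{md}.

\begin{assumption}[Strong sequential randomization]\label{as:ssr}
For all $t\le T$, $U_{A,t}\ind(\underline U_{X,t+1},\underline U_{A,t+1})\mid H_t$, where $\underline U_{X,t+1}$ includes the error of the outcome.
\end{assumption}

An NPSEM is \emph{compatible} if it satisfies Assumption~\ref{as:ssr} and generates $\bbP$. The \emph{identified set} is the set of values of $\psi$ over compatible models. An NPSEM has \emph{independent errors} if its exogenous variables are mutually independent, which implies Assumption~\ref{as:ssr}. Positivity is never assumed.

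\section{Cumulative cross-world weighted treatment effects}\label{sec:effect}

Throughout, $w_t,w_t':[0,1]\to[0,1]$ are Borel. Leading choices are overlap weights $w(p)=p$, trimming weights $w(p)=\one(p>\varepsilon)$, and smooth trimming weights such as $w(p)=1-e^{-20p}$.

Fix Borel versions of $e_t(H_t)=\bbP(A_t=1\mid H_t)$ and of the law of $X_t$ given $(H_{t-1},A_{t-1})$. Evaluating them along $\ol a_T$ gives
\begin{align*}
\pi_t(\ol x_t)&=\bbP(A_t=a_t\mid \ol X_t=\ol x_t,\ \ol A_{t-1}=\ol a_{t-1}),\\
K_t(\cdot\mid\ol x_{t-1})&=\bbP(X_t\in\cdot\mid \ol X_{t-1}=\ol x_{t-1},\ \ol A_{t-1}=\ol a_{t-1}).
\end{align*}
Let $G$ be the law of a path $x=(x_1,\dots,x_T,y)$ drawn successively from $K_1,\dots,K_{T+1}$. Define $\pi_t'$, $K_t'$ and $G'$ along $\ol a_T'$. Theorem~1 of \citet{md} states that, under Assumption~\ref{as:ssr}, if $w_t(\pi_t)w_t'(\pi_t')=0$ whenever $\pi_t\pi_t'=0$, then $\psi$ equals
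\begin{equation}\label{eq:md}
\int y\prod_{t=1}^T w_t\{\pi_t(\ol x_t)\}\,w_t'\{\pi_t'(\ol x_t)\}\,(G-G')(dx).
\end{equation}

\subsection{Two counterexamples}

Take $T=2$, regimes $(1,1)$ and $(0,0)$, overlap weights and independent errors. Let $X_1$ be constant, $A_1\sim\mathrm{Bern}(1/2)$, $X_2\in\{0,1\}$, and $\bbP(A_2=A_1\mid H_2)=(1+2X_2)/4$. Then $p_1=p_1'=1/2$, $p_2=(1+2\xi_2)/4$ and $p_2'=(1+2\xi_2')/4$. All propensity scores lie in $[1/4,3/4]$.

\begin{example}[The formula fails]\label{ex:one}
Let $\bbP(X_2=1\mid A_1)=(1+2A_1)/4$ and let $Y\equiv1$. Both potential outcomes equal one, so $\psi=0$. However, \eqref{eq:md} equals
\[
\tfrac14\big(\tfrac34\cdot\tfrac9{16}+\tfrac14\cdot\tfrac1{16}\big)-\tfrac14\big(\tfrac14\cdot\tfrac9{16}+\tfrac34\cdot\tfrac1{16}\big)=\tfrac1{16}.
\]
\end{example}

\begin{example}[No formula can succeed]\label{ex:two}
Let $Y=A_1X_2+\frac34(1-A_1)$ and $U\sim\mathrm{Bern}(1/2)$. In one model set $X_2=U$, and in another set $X_2=A_1U+(1-A_1)(1-U)$. The two models generate the same $\bbP$, under which $X_2$ is independent of $A_1$. Yet $\psi=\frac14\bbE\{(\xi_2-\frac34)p_2p_2'\}$ takes the respective values
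\[
\tfrac18\big(\tfrac14\cdot\tfrac9{16}-\tfrac34\cdot\tfrac1{16}\big)=\tfrac3{256}
\qquad\text{and}\qquad
\tfrac18\big(\tfrac14-\tfrac34\big)\tfrac3{16}=-\tfrac3{256}.
\]
\end{example}

\begin{remark}
The function $\pi_2'$ is identified, but in \eqref{eq:psi} it is evaluated at $\ol\xi{}'_2$. At its second timepoint, the derivation of \eqref{eq:md} evaluates both propensity scores at the same covariate history. This is legitimate when $\ol\xi_T=\ol\xi{}'_T$ almost surely, so that the choice of regime changes no subject's covariates. Example~\ref{ex:two} shows that equality in distribution is not enough.
\end{remark}

\section{Identification}\label{sec:id}

We first determine what the data reveal about each world separately, and then which joint laws of the two worlds are possible. Write $c=\ol x_\tau$ for the shared part of a path and $C=\ol X_\tau$ for its observed counterpart. The law $\lambda$ of $c$ is the same under $G$ and $G'$, and $\pi_t=\pi_t'$ for $t<\tau$. Define
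\[
\Omega(c)=\prod_{t<\tau}w_t(\pi_t)w_t'(\pi_t),\qquad
W(x)=\prod_{t=\tau}^T w_t(\pi_t),\qquad
V(x)=W(x)\,(y,1)\in\bbR^2,
\]
and define $W'$ and $V'$ from $w_t'$ and $\pi_t'$. Let $\Lambda(dc)=\Omega(c)\lambda(dc)$. Let $\nu_c$ be the law of $V$ given $c$ under $G$, and $\nu_c'$ the law of $V'$ given $c$ under $G'$. If the regimes differ at the first timepoint, $\Lambda$ is simply the law of $X_1$.

\begin{assumption}[Weights and moments]\label{as:w}
For all $t$, $w_t(0)=w_t'(0)=0$. Moreover, $\int\Omega|V|^2dG$ and $\int\Omega|V'|^2dG'$ are finite.
\end{assumption}

The first part enforces the weight condition of \citet{md} by design, and all three leading choices satisfy it. We remove it in Section~\ref{sec:general}. The second part holds if $Y$ is bounded.

Let $I_t=\one(\ol A_t=\ol a_t)$ and $\Pi_t=\prod_{s\le t}\pi_s$, with $I_0=\Pi_0=1$. Let $\ell(x)$ be the first $t$ with $\pi_t(\ol x_t)=0$, or $T+1$ if there is none. The first lemma combines the g-formula of \citet{robins} with Lemma~1 of \citet{md}, keeping track of the argument of $\pi_t$.

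\begin{lemma}\label{lem:single}
In every compatible model, for $0\le t\le T$ and bounded Borel $h$,
\begin{equation}\label{eq:g}
\bbE\{\Pi_t(\ol\xi_t)h(\ol\xi_{t+1})\}=\bbE\{I_t\,h(\ol X_{t+1})\}=\int\Pi_t\,h\,dG .
\end{equation}
Almost surely, $p_t=\pi_t(\ol\xi_t)$ for all $t\le\min\{\ell(\xi),T\}$. The same holds for the second regime.
\end{lemma}

Under Assumption~\ref{as:w}, $\Lambda$, $\nu_c$ and $\nu_c'$ do not depend on the versions we fixed, up to $\Lambda$-null sets. Indeed, \eqref{eq:g} gives $\int h\,d\Lambda=\bbE\{I_{\tau-1}\Omega h(C)/\Pi_{\tau-1}\}$ and, whenever $h(c,0)=0$,
\[
\iint h(c,v)\,\nu_c(dv)\Lambda(dc)=\bbE\{I_T\,\Omega\,h(C,V)/\Pi_T\}.
\]
The remaining mass of $\nu_c$ sits at the origin, which absorbs every path that meets a positivity violation.

Let $\Gamma$ be the set of couplings of $G$ and $G'$ under which $\ol x_\tau=\ol x{}'_\tau$, and put
\[
L(\gamma)=\int\Omega(c)\det\{V(x),V'(x')\}\,\gamma(dx,dx').
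\]

\begin{lemma}\label{lem:coupling}
\leavevmode
\begin{enumerate}
\item Every $\gamma\in\Gamma$ is the law of $(\xi,\xi')$ in some compatible model.
\item For every compatible model there is a pair $(\zeta,\zeta')$, on an extended probability space, with law $\gamma\in\Gamma$, such that $\zeta_t=\xi_t$ for $t\le\ell(\xi)$ and $\zeta_t'=\xi_t'$ for $t\le\ell'(\xi')$.
\end{enumerate}
Under Assumption~\ref{as:w}, $\psi=L(\gamma)$ in both parts.
\end{lemma}

We can now state the main result.

\begin{theorem}[Sharp identification of cumulative cross-world weighted effects]\label{thm:main}
Under Assumption~\ref{as:w}, the identified set for $\psi$ is the closed interval $[\psi^-,\psi^+]$, where
\[
\psi^+=\int\max_{\gamma_c\in\Cpl(\nu_c,\nu_c')}\Big\{\int\det(v,v')\,d\gamma_c\Big\}\Lambda(dc)
\]
and $\psi^-$ has a minimum in place of the maximum. Equivalently,
\begin{equation}\label{eq:w2}
\psi^\pm=\pm\frac12\int\Big[\int|v|^2\,d(\nu_c+\nu_c')-\mathcal W_2^2\big\{\nu_c,(\pm J)_\#\nu_c'\big\}\Big]\Lambda(dc).
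\end{equation}
\end{theorem}

The transport problems are two-dimensional for every $T$ and $d$. Each propensity score is evaluated only along its own regime, so the covariates after time $\tau$ may have disjoint supports under the two regimes. The collapse to zero that \citet{md} describe in that case is thus a feature of \eqref{eq:md}, and does not affect these bounds. Moreover, the models we construct to attain the values in $[\psi^-,\psi^+]$ agree under every sequentially randomized assignment of treatment, so no such experiment can distinguish them. In Example~\ref{ex:two} the identified set is $[-3/256,3/256]$.

\subsection{Point identification}

Let $\mu_c$ and $\Sigma_c$ be the mean and covariance matrix of $\nu_c$, and define $\mu_c'$ and $\Sigma_c'$ likewise. Set
\begin{equation}\label{eq:psi0}
\psi^0=\int\det(\mu_c,\mu_c')\,d\Lambda
=\int\big\{\bbE_G(Wy\mid c)\,\bbE_{G'}(W'\mid c)-\bbE_G(W\mid c)\,\bbE_{G'}(W'y\mid c)\big\}\,d\Lambda .
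\end{equation}
Also let $\chi_c(v,v')=\det(v-\mu_c,v'-\mu_c')$ and
\[
D(\Sigma,\Sigma')=\tr(\Sigma J\Sigma'J^\top)=\Sigma_{11}\Sigma_{22}'+\Sigma_{22}\Sigma_{11}'-2\Sigma_{12}\Sigma_{12}' .
\]
The form $D$ is bilinear, and it is nonnegative on pairs of covariance matrices.

\begin{theorem}[Width of the identified set]\label{thm:point}
Under Assumption~\ref{as:w}, both $\psi^+-\psi^0$ and $\psi^0-\psi^-$ lie between
\[
\frac14\iiint|\chi_c|\,d\nu_c\,d\nu_c'\,d\Lambda
\qquad\text{and}\qquad
\int\sqrt{2D(\Sigma_c,\Sigma_c')}\,d\Lambda .
\]
The following are equivalent, and each implies $\psi=\psi^0$:
\begin{enumerate}
\item $\psi$ is point identified;
\item $D(\Sigma_c,\Sigma_c')=0$ for $\Lambda$-almost every $c$;
\item for $\Lambda$-almost every $c$, one of $\nu_c,\nu_c'$ is a point mass, or the two are supported on parallel (possibly equal) lines.
\end{enumerate}
\end{theorem}

Whenever $\psi$ is identified, then, its value is \eqref{eq:psi0}. In Example~\ref{ex:one} both laws lie on the diagonal and $\psi^0=0$, so \eqref{eq:md} falls outside the identified set. When outcomes are noisy, the criterion involves only the weights.

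\begin{corollary}\label{cor:noise}
Suppose Assumption~\ref{as:w} holds and $\bbV(Y\mid H_T,A_T)>0$ almost surely. Then $\psi$ is point identified if and only if, for $\Lambda$-almost every $c$, either $W$ and $W'$ are both almost surely constant given $c$, or one of them is almost surely zero given $c$.
\end{corollary}

With noisy outcomes, therefore, any contributing stratum in which the weights respond to covariates measured after the regimes separate destroys point identification.

\subsection{Independent errors}

Assumption~\ref{as:ssr} allows the covariate errors to be dependent over time. Independent errors remove some couplings and can narrow the identified set. Here we take $Y\in[0,1]$, with versions chosen accordingly.

Let $\Gamma_{\rm bc}$ contain those $\gamma\in\Gamma$ under which, for every $t$ and conditionally on both histories $(\ol x_{t-1},\ol x{}'_{t-1})$, we have $x_t\sim K_t(\cdot\mid\ol x_{t-1})$ and $x_t'\sim K_t'(\cdot\mid\ol x{}'_{t-1})$. These are the bicausal couplings, for which \citet{backhoff} develop dynamic programming. For $t\geq\tau$ let $m_t=\bbE_G(V\mid\ol x_t)$, computed from the fixed kernels. For $t>\tau$ let
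\[
\Delta_t=m_t-m_{t-1},\qquad \Sigma_{t,c}=\bbE_G(\Delta_t\Delta_t^\top\mid c),
\]
with primed analogs.

\begin{theorem}[Identification with independent errors]\label{thm:ie}
Suppose Assumption~\ref{as:w} holds and $Y\in[0,1]$. The values of $\psi$ over compatible models with independent errors form an interval $\mathcal I$ with $\psi^0\in\mathcal I\subseteq L(\Gamma_{\rm bc})$.
\begin{enumerate}
\item $\mathcal I$ is a point if and only if $D(\Sigma_{t,c},\Sigma_{t,c}')=0$ for all $\tau<t\le T$ and $\Lambda$-almost every $c$.
\item Suppose that, for at least one regime, the covariate kernels at times $\tau<t<T$ have no atoms. (This is no restriction if $T\le\tau+1$.) Then the endpoints of $\mathcal I$ are $\inf_{\Gamma_{\rm bc}}L$ and $\sup_{\Gamma_{\rm bc}}L$.
\end{enumerate}
\end{theorem}

Since $D(\Sigma_c,\Sigma_c')=\sum_{s,t}D(\Sigma_{s,c},\Sigma_{t,c}')$, independent errors delete exactly the off-diagonal terms from the criterion in Theorem~\ref{thm:point}. The proof of part~2 uses the idea that bicausal couplings of continuous processes can be approximated by adapted maps \citep{bps}. The restriction on atoms cannot be dropped, as we now show with the inequality of \citet{chsh}.

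\begin{example}\label{ex:bell}
Take $T=4$, the always-treated and never-treated regimes, and overlap weights. Let $X_1$ be constant and $A_1=A_2=A_3\sim\mathrm{Bern}(1/2)$. If $A_1=1$, let $X_2$ be a fair bit $i$ and $X_3=0$. If $A_1=0$, let $X_2=0$ and $X_3$ be a fair bit $j$. Let $X_4$ be a fair sign independent of the past. Choose $\pi_4$, $\pi_4'$ and the outcomes so that
\[
16V=(2,4)+x_4z_i,\qquad 16V'=(2,4)+x_4'z_j',
\]
where $z_0=(1,0)$, $z_1=(0,1)$, $z_0'=(-1,1)$ and $z_1'=(1,1)$. That is, $\pi_4=2V_2$ and $y=V_1/V_2$, and similarly for the second regime. Then $256\psi=\bbE\{(-1)^{ij}\xi_4\xi_4'\}$. A bicausal coupling can set $x_4'=(-1)^{ij}x_4$, giving $L=1/256$. With independent errors, $i$, $j$ and $U_{X,4}$ are independent, and $\xi_4=s_i$ and $\xi_4'=s_j'$ for four signs determined by $U_{X,4}$. Because $|s_0s_0'+s_0s_1'+s_1s_0'-s_1s_1'|=2$, we get $|\psi|\le1/512$.
\end{example}

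\subsection{Weights that do not vanish at zero}\label{sec:general}

We return to Assumption~\ref{as:ssr} alone and allow any weights, such as weighting towards only one regime. The part of a path after a positivity violation now matters. For paths $x,x'$ that agree up to time $\tau$, let $\mathcal S(x,x')$ be the set of numbers $(\wt y-\wt y')\prod_t w_t(\wt p_t)w_t'(\wt p_t')$ obtained as all tilded variables range over $[0,1]$ subject to:
\begin{itemize}
\item $\wt p_t=\pi_t(\ol x_t)$ for $t\le\min\{\ell(x),T\}$, and $\wt y=y$ if $\ell(x)=T+1$;
\item the same constraints for the second regime;
\item $\wt p_t=\wt p_t'$ for $t<\tau$, and $\wt p_\tau+\wt p_\tau'=1$.
\end{itemize}

\begin{proposition}\label{prop:general}
Restrict attention to compatible models whose outcome equation takes values in $[0,1]$. For arbitrary weight functions, the identified set is an interval with endpoints $\inf_{\gamma\in\Gamma}\int\inf\mathcal S\,d\gamma$ and $\sup_{\gamma\in\Gamma}\int\sup\mathcal S\,d\gamma$.
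\end{proposition}

\section{Estimation}\label{sec:est}

We estimate $\psi^+$ from Theorem~\ref{thm:main}; exchanging the regimes gives $-\psi^-$. Throughout this section $Y\in[0,1]$, $w_t(p)=p\,u_t(p)$ and $w_t'(p)=p\,u_t'(p)$, where $u_t$ and $u_t'$ have Lipschitz derivatives on $[0,1]$. This covers overlap weights and the smooth trimming weights above.

Following \citet{ji}, we estimate the value of a feasible solution to the dual transport problem, which is an upper bound even if that solution is poorly chosen. Unlike in their setting, the transported variable $V$ must itself be estimated, and the propensity scores may vanish.

\subsection{Notation}

Both $V$ and $V'$ lie in the triangle $\mathcal V=\{v:0\le v_1\le v_2\le1\}$. A \emph{dual pair} $(f,g)$ is a jointly Borel family of convex, $\sqrt2$-Lipschitz functions $f_c,g_c:\bbR^2\to\bbR$ with
\[
f_c(v)+g_c(v')\ge\det(v,v')\ \text{ on }\mathcal V^2,\qquad \kappa(c):=f_c(0)+g_c(0)\le5 .
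\]
Its value is $\Psi(f,g)=\int(\int f_c\,d\nu_c+\int g_c\,d\nu_c')\,d\Lambda$. For $y,\omega\in[0,1]$ let
\[
F(c,y,\omega)=\{f_c(\omega y,\omega)-f_c(0)\}/\omega,
\]
taking the limit at $\omega=0$, which exists by convexity. Define $F'$ from $g$. Then $|F|\le2$ and $\omega\mapsto\omega F$ is $2$-Lipschitz. For $M\geq1$, the pair is \emph{$M$-smooth} if $F$ and $F'$ have first and second derivatives in $\omega$ bounded by $M$. Finally, let
\[
r_0=I_{\tau-1}\prod_{t<\tau}u_t(\pi_t)w_t'(\pi_t),\qquad r=I_T\prod_{t\ge\tau}u_t(\pi_t),\qquad r'=I_T'\prod_{t\ge\tau}u_t'(\pi_t'),
\]
\[
q(Z;e)=r_0\{\kappa(C)+rF(C,Y,W)+r'F'(C,Y,W')\}.
\]
We regard $q$ as a function of the vector $e=(e_t(H_t))_{t\le T}\in[0,1]^T$, through $\pi_t=a_te_t+(1-a_t)(1-e_t)$ and its primed analog. It is uniformly bounded, however small the propensity scores are.

\subsection{Dual bounds and their influence function}

\begin{lemma}\label{lem:dual}
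\leavevmode
\begin{enumerate}
\item Every dual pair satisfies $\bbE\{q(Z;e)\}=\Psi(f,g)\ge\psi^+$.
\item Let $\wh\nu_c,\wh\nu_c'$ be Borel families of laws on a finite grid in $\mathcal V$, and let $0<\varepsilon\le1$. Solving one linear program for each $c$ and smoothing yields an $M$-smooth dual pair with $M\lesssim\varepsilon^{-2}$ and
\[
\Psi(\wh f,\wh g)-\psi^+\le2\sqrt2\Big[\varepsilon+\int\{\mathcal W_1(\wh\nu_c,\nu_c)+\mathcal W_1(\wh\nu_c',\nu_c')\}\,d\Lambda\Big].
\]
In particular, $\psi^+$ is the infimum of $\Psi$ over dual pairs.
\end{enumerate}
\end{lemma}

For a fixed smooth pair, $\Psi$ is the mean of a known function of regression functions. The correction of \citet{newey} therefore leads to the uncentered influence function
\[
\varphi(Z)=q(Z;e)+\sum_{t=1}^T b_t(H_t)\{A_t-e_t(H_t)\},\qquad b_t(H_t)=\bbE\{\partial_tq(Z;e)\mid H_t\},
\]
where $\partial_t$ differentiates in the $t$th coordinate of $e$.

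\subsection{Doubly robust-style estimator and convergence guarantees}

\begin{algorithm}\label{alg}
Take independent training and evaluation samples of size $n$.
\begin{enumerate}
\item In the training sample, regress $A_t$ on $H_t$ to obtain $\wh e_t\in[0,1]$, and choose a smooth dual pair $(\wh f,\wh g)$, for example by Lemma~\ref{lem:dual}. Let $\wh q$ be the corresponding function $q$.
\item In the training sample, regress $\partial_t\wh q(Z;\wh e)$ on $H_t$ to obtain $\wh b_t$.
\item In the evaluation sample, compute $\wh\varphi=\wh q(Z;\wh e)+\sum_t\wh b_t(A_t-\wh e_t)$, and return $\wh\psi^+=\bbP_n\wh\varphi$ and $\wh\sigma^2=\bbP_n(\wh\varphi-\wh\psi^+)^2$.
\end{enumerate}
\end{algorithm}

Expectations of estimated functions are conditional on the training sample. Let $\wt b_t=\bbE\{\partial_t\wh q(Z;\wh e)\mid H_t\}$ be the target of step~2.

\begin{theorem}\label{thm:ci}
Suppose that
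\begin{enumerate}
\item $(\wh f,\wh g)$ is $M_n$-smooth and $|\wh b_t|\lesssim M_n$, for a deterministic sequence $M_n=o(\sqrt n)$;
\item $\bbV(\wh\varphi)$ exceeds a positive constant with probability tending to one; and
\item $\sum_t\|\wh e_t-e_t\|\big(M_n\|\wh e_t-e_t\|+\|\wh b_t-\wt b_t\|\big)=o_\bbP(n^{-1/2})$.
\end{enumerate}
Then $\sqrt n\,\{\wh\psi^+-\Psi(\wh f,\wh g)\}/\wh\sigma\rightsquigarrow N(0,1)$. Hence, with $z_{1-\alpha}$ the standard normal quantile,
\[
\liminf_{n\to\infty}\bbP\big(\psi^+\le\wh\psi^++z_{1-\alpha}\wh\sigma/\sqrt n\big)\ge1-\alpha .
\]
If $\Psi(\wh f,\wh g)-\psi^+$ is $o_\bbP(1)$, the confidence bound converges in probability to $\psi^+$. If it is $o_\bbP(n^{-1/2})$, then $\sqrt n(\wh\psi^+-\psi^+)/\wh\sigma\rightsquigarrow N(0,1)$.
\end{theorem}

Applying the theorem to both endpoints at level $\alpha/2$ gives an interval that covers the whole identified set. Coverage requires no accuracy of the dual pair. Smoothness is required only of the pair that the analyst chooses, not of the optimal one. Condition~3 holds if both regressions converge at rate $o_\bbP(n^{-1/4})$ and $M_n$ is bounded or grows slowly enough. By Lemma~\ref{lem:dual}, any growth of $M_n$ suffices for the interval to converge to $[\psi^-,\psi^+]$, provided $\wh\nu_c$ and $\wh\nu_c'$ are consistent in integrated $\mathcal W_1$ distance.

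\subsection{The minimax rate for the endpoints}

One might hope to estimate $\psi^+$ itself with an error that is always of second order in $\wh e-e$. This is impossible. We use the structure-agnostic formulation of \citet{bkw}. Fix functions $\wh e_t$ with values in $[0,1]$, and let $\mathcal P(k,\delta)$ contain the laws under which $Y\in[0,1]$, $C$ takes at most $k$ values, and $\sum_t\|\wh e_t-e_t\|\le\delta$. Covariates after time $\tau$ are unrestricted.

\begin{theorem}\label{thm:minimax}
Let $\wt\psi^+$ be the infimum of $\bbP_n\,q(Z;\wh e)$ over all dual pairs. Then
\[
\sup_{\bbP\in\mathcal P(k,\delta)}\bbE|\wt\psi^+-\psi^+|\lesssim\sqrt{k/n}+\delta .
\]
Conversely, take $T=2$, regimes $(1,1)$ and $(0,0)$, overlap weights, $\wh e_1=\wh e_2=1/2$ and $0\le\delta\le1/4$. Then every estimator $\check\psi$ satisfies
\[
\sup_{\bbP\in\mathcal P(1,\delta)}\bbE|\check\psi-\psi^+|\gtrsim n^{-1/2}+\delta .
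\]
\end{theorem}

The upper bound has no logarithmic factor and does not depend on $d$ or on any positivity constant. It relies on the planar reduction: convex Lipschitz functions on the plane have small entropy, a fact used for empirical Wasserstein distances by \citet{chizat}. To handle vanishing propensity scores, we apply this entropy bound separately at each dyadic scale of the cumulative weight.

\section{Discussion}\label{sec:disc}

\citet{md} observed that isolating the contrast between two potential outcomes under positivity violations gives an effect that no intervention can implement. Our results show that it typically also gives an effect that is not point identified. What can be learned is nonetheless simple to describe. Given the shared history, it depends only on the law of the weight and the weighted outcome under each regime. Estimates of \eqref{eq:md} should not be read as estimates of $\psi$ without a further cross-world assumption, such as no individual effect of treatment on the covariates.

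Several questions remain. Our estimators cover the bounds of Theorem~\ref{thm:main} with smooth weights and bounded outcomes, and we have not studied them on data. With a continuous shared history, we do not determine the minimax rate. With independent errors and discrete covariates, we have the exact criterion for point identification, but Example~\ref{ex:bell} shows that bicausal transport may give only outer bounds.

\appendix
\section*{Appendix}

Appendix~\ref{app:id} proves the identification results and Appendix~\ref{app:est} the estimation results. We repeatedly use the fact that a draw from a Borel kernel can be written as a Borel function of the conditioning value and an independent uniform variable.

\section{Proofs for Section~\ref{sec:id}}\label{app:id}

\subsection{Lemma~\ref{lem:single}}

\begin{proof}
Let $B_t=\one\{A_t(\ol a_{t-1})=a_t\}$, so that $I_t=B_1\cdots B_t$. On $\{I_{t-1}=1\}$ we have $\ol\xi_t=\ol X_t$ and $B_t=\one(A_t=a_t)$. On that event, $(\xi,\underline B_{t+1})$ is a function of $H_t$ and $(\underline U_{X,t+1},\underline U_{A,t+1})$. Assumption~\ref{as:ssr} therefore gives, for bounded $h$,
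\[
\bbE\{I_t\,h(\xi,\underline B_{t+1})\}=\bbE\{I_{t-1}\pi_t(\ol\xi_t)\,h(\xi,\underline B_{t+1})\}.
\]
Iterating,
\begin{equation}\label{eq:iter}
\bbE\{I_t\,h(\xi,\underline B_{t+1})\}=\bbE\{\Pi_t(\ol\xi_t)\,h(\xi,\underline B_{t+1})\}.
\end{equation}
Since $\ol\xi_{t+1}=\ol X_{t+1}$ on $\{I_t=1\}$, this gives the first equality in \eqref{eq:g}. The second is the chain rule for $\bbP$.

Applying \eqref{eq:iter} at $t-1$ and at $t$ gives
\[
\bbE\{\Pi_{t-1}B_t\,h(\ol\xi_t)\}=\bbE\{I_t\,h(\ol\xi_t)\}=\bbE\{\Pi_{t-1}\pi_t\,h(\ol\xi_t)\}.
\]
Thus $\Pi_{t-1}(\ol\xi_{t-1})\{p_t-\pi_t(\ol\xi_t)\}=0$ almost surely. Finally, $\Pi_{t-1}(\ol\xi_{t-1})>0$ exactly when $t\le\ell(\xi)$.
\end{proof}

\subsection{Lemma~\ref{lem:coupling}}

\begin{proof}
\textbf{Part 1.} Draw $(\zeta,\zeta')\sim\gamma$ and, independently, iid uniforms $R_t$ and $U_{A,t}$. Put $U_{X,t}=(\zeta_t,\zeta_t',R_t)$ and $A_t=\one\{U_{A,t}\le e_t(H_t)\}$. Let $X_t=\zeta_t$ if $\ol A_{t-1}=\ol a_{t-1}$, and $X_t=\zeta_t'$ if $\ol A_{t-1}=\ol a{}'_{t-1}$. Both cases apply only when $t\le\tau$, where they agree. For any other treatment history, use $R_t$ to draw $X_t$ from the fixed version of its conditional law. Then $(\xi,\xi')=(\zeta,\zeta')$. Assumption~\ref{as:ssr} holds because $U_{A,t}$ is independent of $(H_t,\underline U_{X,t+1},\underline U_{A,t+1})$.

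It remains to check that the model generates $\bbP$. The treatments have the correct conditional laws, as do the covariates off the two regimes. The probability that $I_t=1$ given $(\zeta,\zeta')$ is $\Pi_t(\ol\zeta_t)$, so the law of $\ol X_{t+1}$ restricted to $\{I_t=1\}$ is $\Pi_t\,dG$. As $\Pi_t$ depends only on $\ol x_t$, the conditional law of $X_{t+1}$ given $(H_t,A_t)$ is $K_{t+1}$ on that event. The second regime is identical. The same calculation applies with any other assignment probabilities in place of $e_t$, and its result does not depend on $\gamma$.

\textbf{Part 2.} Take new iid uniforms $R_t$ and set $\zeta_1=\xi_1$. Recursively, set $\zeta_{t+1}=\xi_{t+1}$ if $\Pi_t(\ol\zeta_t)>0$. Otherwise use $R_{t+1}$ to draw $\zeta_{t+1}$ from $K_{t+1}(\cdot\mid\ol\zeta_t)$. Then $\zeta$ agrees with $\xi$ up to time $\ell(\xi)=\ell(\zeta)$.

We show by induction that $\ol\zeta_{t+1}$ has its law under $G$. On $\{\Pi_t>0\}$ this follows from \eqref{eq:g}. On $\{\Pi_t=0\}$ it follows from the induction hypothesis and the new draw. Construct $\zeta'$ in the same way, with the same uniforms and the same sampling maps up to time $\tau$. Then $\ol\zeta_\tau=\ol\zeta{}'_\tau$, so the joint law belongs to $\Gamma$.

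\textbf{The value of $\psi$.} By Lemma~\ref{lem:single},
\[
\prod_tw_t(p_t)=\prod_tw_t\{\pi_t(\ol\xi_t)\}=\prod_tw_t\{\pi_t(\ol\zeta_t)\}.
\]
Indeed, if $\ell(\xi)\le T$ all three products contain the factor $w_{\ell(\xi)}(0)=0$. Otherwise $\zeta=\xi$ and the factors agree one by one. The same holds for the second regime. Since $\det(V,V')=(y-y')WW'$,
\begin{equation}\label{eq:det}
\psi=\bbE[\Omega\det\{V(\xi),V'(\xi')\}]=\bbE[\Omega\det\{V(\zeta),V'(\zeta')\}]=L(\gamma).
\end{equation}
These expectations exist because $2|\det(v,v')|\le|v|^2+|v'|^2$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:coupling}, the identified set is $L(\Gamma)$. It is an interval because $\Gamma$ is convex and $L$ is linear. Under any $\gamma\in\Gamma$, the law of $(V,V')$ given $c$ belongs to $\Cpl(\nu_c,\nu_c')$ for almost every $c$. Hence $L(\Gamma)\subseteq[\psi^-,\psi^+]$. The identity
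\[
\pm\det(v,v')=\tfrac12\big(|v|^2+|v'|^2-|v\mp Jv'|^2\big)
\]
gives \eqref{eq:w2}.

For attainment we use Corollary~5.22 of \citet{villani}: for a continuous cost that is bounded below on a product of Polish spaces, and marginals that depend measurably on a parameter, optimal couplings can be chosen measurably in the parameter. Apply this to the cost $|v\mp Jv'|^2$ to obtain optimal couplings $\gamma_c^\pm$. Draw $c\sim\lambda$ and $(v,v')\sim\gamma_c^\pm$. Then draw $x$ from $G$ given $\{\ol x_\tau=c,V=v\}$, and $x'$ from $G'$ given $\{\ol x{}'_\tau=c,V'=v'\}$. The law of $(x,x')$ lies in $\Gamma$, and its value under $L$ is $\psi^\pm$.
\end{proof}

\subsection{Theorem~\ref{thm:point} and Corollary~\ref{cor:noise}}

The upper bound is a moment bound in the style of \citet{gelbrich}. The lower bound perturbs the product coupling, in the style of \citet{sarmanov}.

\begin{proof}[Proof of Theorem~\ref{thm:point}]
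Every $\gamma_c\in\Cpl(\nu_c,\nu_c')$ satisfies $\int\det\,d\gamma_c=\det(\mu_c,\mu_c')+\int\chi_c\,d\gamma_c$.

\textbf{Upper bound.} Let $Q,Q'$ be centered planar random vectors with covariances $\Sigma,\Sigma'$. Write $Q=\Sigma^{1/2}\alpha$ and $Q'=(\Sigma')^{1/2}\alpha'$, where $\alpha$ and $\alpha'$ are centered with covariances at most the identity. With $B=\Sigma^{1/2}J(\Sigma')^{1/2}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|\bbE\det(Q,Q')|=|\bbE\langle\alpha,B\alpha'\rangle|\le\sqrt{2\tr(BB^\top)}=\sqrt{2D(\Sigma,\Sigma')}.
\end{equation}
Apply this given $c$ and integrate.

\textbf{Lower bound.} Let $s=\operatorname{sign}\chi_c$ and
\[
\wt s=s-\int s\,d\nu_c-\int s\,d\nu_c'+\iint s\,d\nu_c\,d\nu_c' .
\]
Then $|\wt s|\le4$, and $\wt s$ integrates to zero in each argument. So $(1\pm\wt s/4)\,d\nu_c\,d\nu_c'$ are couplings. Because $\chi_c$ also integrates to zero in each argument, its integrals under these couplings are $\pm\frac14\iint|\chi_c|\,d\nu_c\,d\nu_c'$. Integrate over $c$.

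\textbf{Equivalences.} Expanding the square gives $\iint\chi_c^2\,d\nu_c\,d\nu_c'=D(\Sigma_c,\Sigma_c')$. The two bounds therefore vanish together, so conditions 1 and 2 are equivalent and imply $\psi=\psi^0$. By continuity, $D(\Sigma_c,\Sigma_c')=0$ exactly when $\chi_c$ vanishes on the product of the supports. This says that every vector in $\operatorname{supp}\nu_c-\mu_c$ is collinear with every vector in $\operatorname{supp}\nu_c'-\mu_c'$, which is condition~3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
If both weights are constant given $c$, the two laws lie on horizontal lines. If one weight is zero, its law is a point mass. This proves sufficiency.

Conversely, consider $c$ at which neither weight is almost surely zero. Let $s_c=\bbE_G\{W^2\,\bbV_G(y\mid\ol x_T)\mid c\}$. By \eqref{eq:g}, $\bbV_G(y\mid \ol x_T)>0$ almost everywhere on $\{\Omega W>0\}$, so $s_c>0$ for $\Lambda$-almost every such $c$. The law of total covariance gives $\Sigma_c\succeq\operatorname{diag}(s_c,0)$, and hence $D(\Sigma_c,\Sigma_c')\ge s_c\bbV_{G'}(W'\mid c)$. Thus $D=0$ forces $W'$ to be constant given $c$. By symmetry the same holds for $W$.
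\end{proof}

\subsection{Theorem~\ref{thm:ie}}

\begin{proof}
Call an NPSEM \emph{standard} if it has independent errors and each equation produces the fixed conditional law at every value of its parents. A standard model is compatible, and its pair $(\xi,\xi')$ has law in $\Gamma_{\rm bc}$. One standard model uses separate uniforms for the two regimes at every time after $\tau$. It makes the paths independent given $c$, so $\psi^0\in\mathcal I$.

\textbf{Containment.} Take any compatible model with independent errors, and construct $(\zeta,\zeta')$ as in Lemma~\ref{lem:coupling}. The variables $U_{X,t+1}$ and $R_{t+1}$ are independent of $(\ol\xi_t,\ol\xi{}'_t,\ol R_t)$. Given the latter, the law of $\xi_{t+1}$ thus depends only on $\ol\xi_t$. By \eqref{eq:g} it equals $K_{t+1}(\cdot\mid\ol\xi_t)$ almost surely on $\{\Pi_t>0\}$. On the complement, $\zeta_{t+1}$ is a new draw from $K_{t+1}$. In either case $\zeta_{t+1}$ has conditional law $K_{t+1}(\cdot\mid\ol\zeta_t)$. The same holds for $\zeta'$, so the joint law is in $\Gamma_{\rm bc}$.

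\textbf{$\mathcal I$ is an interval.} Take independent copies of the errors of two such models. Add an independent $\mathrm{Bern}(s)$ switch to the error of each equation, selecting which model's equation is used. Both equations produce the correct conditional law $\bbP$-almost everywhere. By induction over the variables, the new model generates $\bbP$, as does each fixed configuration of the switches. By the first equality in \eqref{eq:det}, $\psi$ is a polynomial in $s$, and it joins the two original values.

\textbf{Part 1.} Under $\gamma\in\Gamma_{\rm bc}$, both $m_t$ and $m_t'$ are martingales in the joint filtration. Cross terms at different times vanish, so
\begin{equation}\label{eq:mart}
L(\gamma)=\int\Omega\det(m_T,m_T')\,d\gamma=\psi^0+\sum_{t=\tau+1}^T\int\Omega\det(\Delta_t,\Delta_t')\,d\gamma .
\end{equation}
There is no term at $T+1$ because both increments then have second coordinate zero. If the stated criterion holds, \eqref{eq:cs} applied given $c$ shows that every term of the sum vanishes.

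Conversely, fix $\tau<t\le T$ and modify the conditionally independent standard model at time $t$ only. Let $U_{X,t}$ also contain a fair sign $S$ and an independent uniform index $j\in\{1,2\}$. Using separate uniforms, draw the covariate under the two regimes from
\[
\{1+S(\Delta_t)_j\}\,K_t(dx_t\mid\ol x_{t-1})\qquad\text{and}\qquad\{1+S(J\Delta_t')_j\}\,K_t'(dx_t'\mid\ol x{}'_{t-1}).
\]
These are probability kernels, since the increments are centered and have coordinates in $[-1,1]$. Each depends only on its own history, and averaging over $S$ returns $K_t$ or $K_t'$. The model is therefore standard. Given both histories, $(\xi_t,\xi_t')$ has density $1+\frac12\det(\Delta_t,\Delta_t')$ with respect to $K_t\otimes K_t'$. The histories before $t$ are independent given $c$, and the other terms of the sum in \eqref{eq:mart} vanish. Hence
\[
\psi=\psi^0+\frac12\int D(\Sigma_{t,c},\Sigma_{t,c}')\,d\Lambda,
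\]
which differs from $\psi^0$ if the criterion fails at $t$.

\textbf{Part 2.} If $\tau=T$, then $L=\psi^0$ on $\Gamma_{\rm bc}$ and there is nothing to prove. Otherwise, suppose by symmetry that $K_t'$ has no atoms for $\tau<t<T$. Through a Borel isomorphism, treat the covariates as real numbers. Fix $\gamma\in\Gamma_{\rm bc}$. We approximate $L(\gamma)$ by standard models.

For $\tau<t\le T$, let $\eta_t$ be the randomized probability integral transform of $x_t$ under $K_t(\cdot\mid\ol x_{t-1})$, and define $\eta_t'$ likewise, with independent randomizers. Then $x_t$ is the $\eta_t$-quantile of its kernel. By bicausality, each of $\eta_t$ and $\eta_t'$ is uniform given $(c,\ol\eta_{t-1},\ol\eta{}'_{t-1})$. For $N$ a power of two, let $i_t=\lceil N\eta_t\rceil$ and $i_t'=\lceil N\eta_t'\rceil$.

The vector $m_T$ is a fixed bounded function of $(c,\ol\eta_T)$, whose law is $\lambda$ times Lebesgue measure. By martingale convergence, $\bbE(m_T\mid c,\ol i_T)\to m_T$ in $L_2$ as $N\to\infty$, and similarly for $m_T'$. Substituting these conditional expectations in the first integral of \eqref{eq:mart} changes it by at most some $\varepsilon_N\to0$ that does not depend on the coupling. It therefore suffices to reproduce the law of $(c,\ol i_T,\ol i{}'_T)$ in a standard model.

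Let $\theta_t(i,i')$ be the conditional probability that $(i_t,i_t')=(i,i')$ given $(c,\ol i_{t-1},\ol i{}'_{t-1})$. Both margins of $\theta_t$ are uniform; choose versions for which this always holds. Divide the unit interval into $N$ equal cells, and cut cell $i$ into consecutive pieces $P_{ii'}$ of lengths $\theta_t(i,i')$. In a second copy of the interval, cut cell $i'$ into consecutive pieces $P_{ii'}'$ of the same lengths. Let $S_t$ translate each $P_{ii'}$ onto $P_{ii'}'$. It preserves Lebesgue measure.

Now let the $U_{X,t}$ be independent uniforms. Under the first regime let $X_t$ be the $U_{X,t}$-quantile of $K_t$. Under the second let it be the $S_t(U_{X,t})$-quantile of $K_t'$. We must check that $S_t$ is a function of the second regime's own history. For $\tau<s<t$, the kernel $K_s'$ has no atoms, so applying its distribution function to $x_s'$ recovers $S_s(U_{X,s})$. The piece containing that number reveals both $i_s$ and $i_s'$. Recursively, $(c,\ol i_{t-1},\ol i{}'_{t-1})$, and hence $S_t$, is a Borel function of $\ol x{}'_{t-1}$.

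Generate all remaining equations from the fixed conditional laws. The model is standard. With $\eta_t=U_{X,t}$ and $\eta_t'=S_t(U_{X,t})$, its indices have transition probabilities $\theta_t$. Therefore $|\psi-L(\gamma)|\le2\varepsilon_N$.
\end{proof}

\subsection{Proposition~\ref{prop:general}}

\begin{proof}
In any model, $p_t=p_t'$ for $t<\tau$ and $p_\tau+p_\tau'=1$, because the regimes share their natural treatments and covariates through time $\tau$. By Lemmas~\ref{lem:single} and~\ref{lem:coupling}, the integrand of \eqref{eq:psi} thus belongs to $\mathcal S(\zeta,\zeta')$ almost surely. The stated endpoints are therefore valid bounds.

Fix $\gamma\in\Gamma$ and $\varepsilon>0$. For each of the finitely many values of $(\ell,\ell')$, the unconstrained variables enter $\mathcal S$ only through the outcomes and the product of the unconstrained weight factors. These lie in $[0,1]$, so a finite list of choices comes within $\varepsilon$ of $\sup\mathcal S$, uniformly over paths. Hence $\sup\mathcal S$ is Borel and has a Borel $\varepsilon$-maximizer $(\wt p,\wt p',\wt y,\wt y')$.

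Modify the model in part~1 of Lemma~\ref{lem:coupling} as follows. For $\ell(\zeta)<t\le T$ replace $\zeta_t$ by $(\wt p_t,0,\dots,0)$, and replace the outcome by $\wt y$. At histories that follow $\ol a_{t-1}$ and have $\Pi_{t-1}=0$, let the treatment equation return $a_t$ with probability equal to the first coordinate of $x_t$, truncated to $[0,1]$. Make the corresponding changes for the second regime at times after $\tau$. Through time $\tau$ it shares the coordinates and equations of the first.

Only histories of observational probability zero are affected, so the model remains compatible. Its natural propensity scores are $\wt p$ and $\wt p'$, and thus $\psi\ge\int\sup\mathcal S\,d\gamma-\varepsilon$. The lower endpoint is symmetric. All these models have the same structural functions and the same independent treatment errors. Mixing their laws of the covariate errors preserves compatibility and acts linearly on $\psi$, which gives all intermediate values.
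\end{proof}

\section{Proofs for Section~\ref{sec:est}}\label{app:est}

\subsection{Lemma~\ref{lem:dual}}

\begin{proof}
\textbf{Part 1.} By \eqref{eq:g} and $w_t(p)=p\,u_t(p)$, we have $\bbE(r_0\kappa)=\int\kappa\,d\Lambda$ and $\bbE(r_0rF)=\int\Omega WF\,dG$, and similarly for $F'$. Since $WF=f_c(V)-f_c(0)$, the three terms sum to $\Psi(f,g)$. Integrating $f_c+g_c\ge\det$ against an optimal coupling gives $\Psi\ge\psi^+$.

\textbf{Part 2.} Write $\mathrm{OT}(\nu,\nu')$ for the maximum of $\int\det$ over $\Cpl(\nu,\nu')$. By linear programming duality, $\mathrm{OT}(\wh\nu_c,\wh\nu_c')$ is the minimum of $\int\alpha\,d\wh\nu_c+\int\beta\,d\wh\nu_c'$ subject to $\alpha(v)+\beta(v')\ge\det(v,v')$ on the grid. After fixing one value of $\beta$ at zero, the minimum is attained at one of finitely many vertices, which do not depend on $c$. Taking the first optimal vertex gives a Borel choice. Define
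\[
f_c(v)=\max_{v'\in\text{grid}}\{\det(v,v')-\beta(v')\},\qquad
g_c(v')=\max_{v\in\mathcal V}\{\det(v,v')-f_c(v)\}.
\]
These functions are convex, $\sqrt2$-Lipschitz, and feasible on $\mathcal V^2$. On the grid, $f_c\le\alpha$ and $g_c\le\beta$. Also $f_c(0)+g_c(0)=f_c(0)-\min_{\mathcal V}f_c\le2$.

Let $\epsilon_c=\mathcal W_1(\wh\nu_c,\nu_c)+\mathcal W_1(\wh\nu_c',\nu_c')$. Then
\[
\int f_c\,d\nu_c+\int g_c\,d\nu_c'\le\mathrm{OT}(\wh\nu_c,\wh\nu_c')+\sqrt2\,\epsilon_c\le\mathrm{OT}(\nu_c,\nu_c')+2\sqrt2\,\epsilon_c .
\]
The last step glues optimal $\mathcal W_1$ couplings to an optimal coupling of $\wh\nu_c$ and $\wh\nu_c'$, and uses that $\det$ is $\sqrt2$-Lipschitz in each argument on $\mathcal V^2$.

Let $\wh f_c$ and $\wh g_c$ be the convolutions of $f_c$ and $g_c$ with a fixed smooth symmetric density on the unit disc, rescaled to radius $\varepsilon$. Convexity and the Lipschitz bound are preserved. Jensen's inequality and the Lipschitz bound give $f_c\le\wh f_c\le f_c+\sqrt2\varepsilon$, and likewise for $g_c$. So $(\wh f,\wh g)$ is a dual pair whose value obeys the stated bound.

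The second and third derivatives of $\wh f_c$ are $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$. Differentiating
\[
F(c,y,\omega)=\int_0^1\big\langle\nabla\wh f_c(s\omega y,s\omega),(y,1)\big\rangle\,ds
\]
and its analog for $F'$ gives $M\lesssim\varepsilon^{-2}$. For the final claim, round $\nu_c$ and $\nu_c'$ to finer and finer grids and let $\varepsilon\to0$.
\end{proof}

\subsection{Theorem~\ref{thm:ci}}

\begin{proof}
Condition on the training sample. Lemma~\ref{lem:dual} and iterated expectations on $H_t$ give
\begin{align*}
\bbE(\wh\varphi)-\Psi(\wh f,\wh g)
&=\bbE\Big\{\wh q(Z;\wh e)-\wh q(Z;e)+\sum_t\partial_t\wh q(Z;\wh e)(e_t-\wh e_t)\Big\}\\
&\quad+\sum_t\bbE\{(\wh b_t-\wt b_t)(e_t-\wh e_t)\}.
\end{align*}
As functions of $e\in[0,1]^T$, the quantities $r_0,r,r',W,W'$ are bounded and have Lipschitz gradients. By $M_n$-smoothness, the gradient of $\wh q(Z;\cdot)$ has Lipschitz constant $\lesssim M_n$. Taylor's theorem and Cauchy--Schwarz now bound the display, up to a constant, by the sum in condition~3. It is therefore $o_\bbP(n^{-1/2})$.

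Let $\sigma_n^2=\bbV(\wh\varphi)$. Since $|\wh\varphi|\lesssim M_n$, its third and fourth absolute central moments are $\lesssim M_n\sigma_n^2$ and $\lesssim M_n^2\sigma_n^2$. Conditions 1 and 2 give $M_n/(\sigma_n\sqrt n)\to0$ in probability. The Berry--Esseen theorem yields $\sqrt n(\bbP_n-\bbP)\wh\varphi/\sigma_n\rightsquigarrow N(0,1)$, and Chebyshev's inequality yields $\wh\sigma/\sigma_n\to1$ in probability. Slutsky's theorem proves the first claim. The others follow from $\Psi(\wh f,\wh g)\ge\psi^+$, condition~2, and $\wh\sigma/\sqrt n\lesssim M_n/\sqrt n\to0$.
\end{proof}

\subsection{Theorem~\ref{thm:minimax}}

We use two results from \citet{vw}. By Corollary~2.7.10 there, a uniformly bounded and uniformly Lipschitz class of convex functions on $[0,1]^2$ has supremum-norm $\varepsilon$-entropy $O(1/\varepsilon)$. By Theorem~2.14.2 there, a class $\mathcal F$ with envelope $E$ satisfies
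\[
\bbE\sup_{h\in\mathcal F}|(\bbP_n-\bbP)h|\lesssim\frac{\|E\|}{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}\{\varepsilon\|E\|,\mathcal F,L_2(\bbP)\}}\,d\varepsilon ,
\]
where $N_{[\,]}$ is the bracketing number. Expectations are outer expectations where necessary.

\begin{proof}
By Lemma~\ref{lem:dual}, with suprema over dual pairs,
\[
|\wt\psi^+-\psi^+|\le\sup\bbE|q(Z;\wh e)-q(Z;e)|+\sup|(\bbP_n-\bbP)q(Z;\wh e)| .
\]
Below, hats denote evaluation at $\wh e$.

\textbf{Bias.} Suppress $c$ and $y$. Because $|F|\le2$ and $\omega F$ is $2$-Lipschitz,
\[
\omega|F(\wh\omega)-F(\omega)|\le|\wh\omega F(\wh\omega)-\omega F(\omega)|+|F(\wh\omega)||\wh\omega-\omega|\le4|\wh\omega-\omega| .
\]
Replace $e$ by $\wh e$ one coordinate at a time. For $t<\tau$ only $r_0$ changes, and $q$ changes by $\lesssim|\wh e_t-e_t|$. For $t\ge\tau$ write $\omega=z\,w_t(\pi_t)$ and $\wh\omega=z\,w_t(\wh\pi_t)$, where $z$ is the product of the other factors. The last display gives $w_t(\pi_t)|F(\wh\omega)-F(\omega)|\le4|w_t(\wh\pi_t)-w_t(\pi_t)|$, which is trivial if $z=0$. Hence
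\[
\pi_t\,|u_t(\wh\pi_t)F(\wh\omega)-u_t(\pi_t)F(\omega)|\le2|u_t(\wh\pi_t)-u_t(\pi_t)|+4|w_t(\wh\pi_t)-w_t(\pi_t)|\lesssim|\wh e_t-e_t| .
\]
So $r_0rF$ changes by $\lesssim I_t|\wh e_t-e_t|/\pi_t$, where $\pi_t>0$ almost surely on $\{I_t=1\}$. The mean of this ratio is at most $\|\wh e_t-e_t\|$. The primed term is the same, and the bias is $\lesssim\delta$.

This argument used only the two stated properties of $F$. It therefore applies to $F(\omega)=\min(1,2^{-j}/\omega)$, for which $\bbE(r_0rF)=\int\Omega\min(W,2^{-j})\,dG\le2^{-j}$. Consequently,
\begin{equation}\label{eq:mass}
\bbE\{\wh r_0\wh r\,\one(\wh W\le2^{-j})\}\lesssim2^{-j}+\delta\qquad(j\ge0).
\end{equation}

\textbf{Stochastic term.} The part involving $\kappa$ has expected supremum at most
\[
5\sum_c\bbE\big|(\bbP_n-\bbP)\{\wh r_0\one(C=c)\}\big|\lesssim\sum_c\sqrt{\bbP(C=c)/n}\le\sqrt{k/n}.
\]
For the part involving $F$, consider the events $B_{cj}=\{C=c,\ 2^{-j-1}<\wh W\le2^{-j}\}$. On $B_{cj}$,
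\[
F(C,Y,\wh W)=\frac{h(2^j\wh V)}{2^j\wh W},\qquad h(v)=2^j\{f_c(2^{-j}v)-f_c(0)\}.
\]
Here $2^j\wh V\in[0,1]^2$ and $2^j\wh W>1/2$. For every $j$, the function $h$ is convex, $\sqrt2$-Lipschitz and bounded by $2$ on $[0,1]^2$. The class of functions $\wh r_0\wh rF\one_{B_{cj}}$ thus has envelope $E_{cj}=2\wh r_0\wh r\one_{B_{cj}}$, and bracketing entropy $O(1/\varepsilon)$ at scale $\varepsilon\|E_{cj}\|$. Its expected supremum is $\lesssim\|E_{cj}\|/\sqrt n$.

Let $j_0$ be the least nonnegative integer with $2^{-j_0}\le\delta+n^{-1/2}$. For $j<j_0$ we have $\delta<2^{-j}$, so \eqref{eq:mass} and the boundedness of $\wh r_0\wh r$ give $\sum_c\|E_{cj}\|^2\lesssim2^{-j}$. By Cauchy--Schwarz, these events together contribute
\[
\lesssim\sum_{j<j_0}\sqrt{k2^{-j}/n}\lesssim\sqrt{k/n}.
\]
On the remaining event $\{\wh W\le2^{-j_0}\}$, the bound $|F|\le2$ and \eqref{eq:mass} give a contribution $\lesssim\delta+n^{-1/2}$. The part involving $F'$ is the same. This proves the upper bound.

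\textbf{Lower bound.} We use Le Cam's inequality. Suppose a parameter is constant on each of two families of laws, with values $\varrho$ apart, and mixtures of the sample distributions over the two families are within total variation distance $v$. Then every estimator has worst-case absolute risk at least $\varrho(1-v)/2$.

Let $X_1$ be constant. Let $A_1$, $A_2$ and $X_2$ be independent, with $A_1,A_2\sim\mathrm{Bern}(1/2)$ and $X_2\sim\mathrm{Unif}(0,1)$. Let $Y=0$ if $A_1=1$, and let $Y$ be an independent $\mathrm{Bern}(\theta)$ variable otherwise. Then $W=W'=1/4$ and $\psi^+=-\theta/16$. For $\theta=1/2$ and $\theta=1/2+n^{-1/2}/4$, the sample distributions have Kullback--Leibler divergence at most $1/4$, and hence total variation distance below $1/2$. The risk is therefore at least $n^{-1/2}/256$.

Next fix $\theta=1/2$, divide $[0,1]$ into $N$ equal bins, and take signs $s_1,\dots,s_N$. Change only $\pi_2$, setting it to $1/2+\delta s_j$ on the left half of bin $j$ and to $1/2-\delta s_j$ on the right half. Each such law lies in $\mathcal P(1,\delta)$. Now $\det(V,V')=-y'\pi_2/8$, and $\pi_2$ takes each of the values $1/2\pm\delta$ with probability $1/2$. The optimal coupling pairs $y'=1$ with the smaller value, so $\psi^+=-1/32+\delta/16$ for every choice of signs.

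Mix over independent fair signs. On the event that no two observations of $X_2$ share a bin, this mixture coincides with the sample distribution of the unperturbed law, for which $\psi^+=-1/32$. The complementary event has probability at most $n^2/N$ under both. Letting $N\to\infty$ shows that the risk is at least $\delta/32$.
\end{proof}

\end{document}
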